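\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{mainthm}{Main Result}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\usepackage[hidelinks]{hyperref}

\title[Approximate equilibria for supermodular games]{Existence and structure of approximate Nash equilibria for bounded supermodular games on arbitrary lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A supermodular game with bounded payoffs is shown to have a pure $\eps$-equilibrium for every $\eps>0$, with no compactness, completeness or continuity. Any set of players and joint constraints are allowed, provided that payoffs are defined as in Topkis's book and that feasibility can be tested on finitely many coordinates at a time. Approximate equilibria satisfy an interpolation inequality, whose exact form under compactness and upper semicontinuity contains the complete lattice theorem of Zhou and Yu. If payoffs lie in $[0,1]$ and complementarity holds only up to an error $\delta>0$, then there is a pure $(2\sqrt\delta+4\delta)$-equilibrium. When payoffs remain supermodular in own strategies, the bound improves to $O(\delta\log(1/\delta))$, with an absolute constant, for finite games and for Euclidean games in product form with finitely many players. This order is optimal.
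\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
This paper determines how much of the theory of equilibria in supermodular games survives when its topological hypotheses are deleted, and when complementarity holds only approximately. Consider a supermodular game $G=(N,\{S_i\}_{i\in N},S,\{f_i\}_{i\in N})$ (Definition \ref{df:super}). Each player $i\in N$ has a lattice $S_i$ of strategies, and the feasible profiles form a sublattice $S$ of $\prod_iS_i$. As in \cite[p.178]{Top98}, the payoff $f_i$ is defined on $S_i\times S_{-i}$, where $S_{-i}$ is the projection of $S$. The \emph{regret} $r_i(x)$ is the supremum of the gains of player $i$ from feasible deviations at $x$. A profile is an \emph{$\eps$-equilibrium} if all regrets are at most $\eps$. Only pure strategies are considered.

Topkis \cite{Top79} obtained extremal equilibria in Euclidean spaces, and Zhou \cite{Zho94} described the whole equilibrium set for games in product form. The main theorem of Yu \cite{Yu24a} combines the two settings. We state it with the above convention on payoffs, which is needed (Remark \ref{rk:convention}).

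\begin{ft}[Yu]\label{ft:Yu}
Let $G$ be supermodular with $N$ finite. Give each $S_i$ a topology containing its interval topology. Suppose that $S$ is a closed compact subset of the product, and that every payoff is upper semicontinuous in the player's own feasible strategy. Then the Nash equilibria form a nonempty complete lattice.
\end{ft}

Other versions use order upper semicontinuity \cite{MR90}, \cite[Theorem 1.4]{Yu24c}, ordinal complementarity \cite[Theorem 6.8]{Yu24b}, or pseudo lattices \cite{CKK}. All of them keep some completeness of the strategy sets and some regularity of the best responses. Kukushkin \cite{Kuk15} dispenses with both and obtains $\eps$-equilibria under single crossing conditions, when all strategy sets are chains. We know of no such result for general lattices.

We delete all the topological hypotheses of Fact \ref{ft:Yu}. To keep track of the order structure, note that its conclusion is an interpolation property: if $A\le B$ are sets of equilibria, possibly empty, then some equilibrium lies between them. For arbitrary $A,B\subset S$, put
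\[R_i(A,B)=\sum_{a\in A}r_i(a)+\sum_{b\in B}r_i(b)\in[0,+\infty].\]
A game is \emph{$\delta$-supermodular} if the complementarity inequality (\ref{eq:super}) holds with an additive error $\delta$.

\begin{mainthm}[Theorems \ref{thm:main}, \ref{thm:exact} and Corollary \ref{cor:eps}]
Let the player set $N$ and the lattices $S_i$ be arbitrary. Let $S$ be finitely determined (Definition \ref{df:fd}), which is automatic if $N$ is finite or $S=\prod_iS_i$. Let $A\le B$ be finite, possibly empty, subsets of $S$.
\begin{enumerate}
\item If $G$ is supermodular and each $f_i$ is bounded, then for every $\eps>0$ some $x\in S$ between $A$ and $B$ satisfies $r_i(x)\le\eps+R_i(A,B)$ for all $i$.
\item If $G$ is $\delta$-supermodular with $\delta>0$ and payoffs in $[0,1]$, then the same holds with $\eps=2\sqrt\delta+(4+|A|+|B|)\delta$.
\item If $G$ is supermodular and satisfies the topological hypotheses of Fact \ref{ft:Yu}, then the same holds with $\eps=0$, even for infinite $A$ and $B$.
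\end{enumerate}
\end{mainthm}

Part (3) contains Fact \ref{ft:Yu}, and its proof follows Tarski's \cite{Tar55}. Parts (1) and (2) rest on a different mechanism. By increasing differences, the gains of a player along an increasing improvement path can all be evaluated against one profile of the opponents, where they telescope. Each player thus makes only finitely many substantial moves, and no infinite supremum is needed. As an application, we get exact equilibria for bounded, compact, better-reply secure supermodular games in product form, with no relation between the topology and the order (Corollary \ref{cor:exact}).

Suppose now that the error affects only the increasing differences. For finite games, and for two classes of infinite games, Theorem \ref{thm:log} gives a profile with regrets at most $\delta(\log_2(1/\delta)+9)$, for payoffs in $[0,1]$ and $0<\delta\le1$. This bound does not depend on the number of players, the number of strategies or the dimension. Example \ref{eg:lower} shows that it is optimal up to a factor $2+o(1)$. We do not know the optimal order on arbitrary lattices.

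Section \ref{sec:order} contains the lattice theoretic tools. Section \ref{sec:game} introduces the games and a basic estimate on regrets. The theorems are proved in Section \ref{sec:main}.

\section{Partial order and lattice}\label{sec:order}
Products carry the product order. For subsets $A,B$ of a lattice $S$, we write $A\le B$ if $a\le b$ for all $a\in A$ and $b\in B$. We put
\[S[A,B]=\{x\in S:A\le\{x\}\le B\}.\]
This is a sublattice, and $S[\emptyset,\emptyset]=S$. It is nonempty if $S$ is nonempty and $A\le B$ are finite. The \emph{interval topology} of a poset is the coarsest one in which all sets $\{z:z\le a\}$ and $\{z:z\ge a\}$ are closed. Points are closed in it.

\begin{df}\label{df:fd}
A subset $S\subset\prod_{i\in N}S_i$ is \emph{finitely determined} if it contains every $x$ that agrees, on each finite subset of $N$, with some element of $S$.
\end{df}
A set that is closed in any product topology is finitely determined.

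\begin{df}
Let $L$ and $T$ be lattices, and let $\delta\ge0$. A function $\varphi:L\to\R$ is \emph{supermodular} if $\varphi(y)+\varphi(z)\le\varphi(y\wedge z)+\varphi(y\vee z)$ for all $y,z$. A function $f:L\times T\to\R$ has \emph{$\delta$-increasing differences} if
\begin{equation}\label{eq:diff}
f(y',t)-f(y,t)\le f(y',t')-f(y,t')+\delta\qquad(y\le y',\ t\le t').
\end{equation}
\end{df}

The first lemma is standard; compare \cite[Section 2]{Yu24a}. It is used only for Theorem \ref{thm:exact}. The other three are used only for Theorem \ref{thm:log}.

\begin{lm}\label{lm:directed}
Give each lattice $S_i$ a topology containing its interval topology. Let $C\subset\prod_iS_i$ be compact, and let $D\subset C$ be nonempty and directed upwards. Then $D$ has a supremum in $\prod_iS_i$, and it belongs to $C$.
\end{lm}
\begin{proof}
Viewed as a net, $D$ has a cluster point $c\in C$. For $d\in D$, the closed set $\{z:z\ge d\}$ contains a tail of the net, so $c\ge d$. For an upper bound $w$ of $D$, the closed set $\{z:z\le w\}$ contains $D$, so $c\le w$.
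\end{proof}

The next construction is binary search, as used for monotonicity testing in \cite{EKKRV}.

\begin{lm}\label{lm:search}
Let $1\le n\le2^k-1$. There are lattice polynomials $p_1,\dots,p_n$ in variables $c_1,\dots,c_n$ with the following properties.
\begin{enumerate}
\item One has $p_1\le\dots\le p_n$ in every lattice.
\item Each $p_j$ is obtained from $c_j$ by at most $k-1$ operations, each of the form $y\mapsto y\vee c_m$ with $m<j$, or $y\mapsto y\wedge c_m$ with $m>j$.
\end{enumerate}
\end{lm}
\begin{proof}
We use induction on $k$, taking $p_1=c_1$ for $k=1$. Choose an index $m$ with at most $2^{k-1}-1$ indices on each side. Let $p'_j$ ($j\ne m$) be the polynomials given by the induction hypothesis, applied to each nonempty side separately. Put $p_m=c_m$, $p_j=p'_j\wedge c_m$ for $j<m$, and $p_j=p'_j\vee c_m$ for $j>m$.
\end{proof}

For a finite nonempty lattice $S$, let $\mathcal X(S)$ be the space of increasing maps $\xi:(0,1)\to S$, modulo equality almost everywhere. The distance between two maps is the Lebesgue measure of the set where they differ. This is a model of the order complex of $S$, whose fixed point property is well known.

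\begin{lm}\label{lm:brouwer}
Every continuous map $\Phi:\mathcal X(S)\to\mathcal X(S)$ has a fixed point.
\end{lm}
\begin{proof}
For $v\in[0,1]^S$, put $\xi_v(\theta)=\bigvee\{s\in S:v_s<\theta\}$, the empty join being $\min S$. For $\xi\in\mathcal X(S)$, let $v(\xi)_s$ be the measure of $\{\theta:\xi(\theta)\not\ge s\}$. The maps $v\mapsto\xi_v$ and $\xi\mapsto v(\xi)$ are Lipschitz, and $\xi_{v(\xi)}=\xi$ outside a finite set. By Brouwer's theorem, there is $w\in[0,1]^S$ with $w=v(\Phi(\xi_w))$. Then $\xi_w=\Phi(\xi_w)$.
\end{proof}

\begin{lm}\label{lm:finite}
Let $L$ be a nonempty sublattice of $\R^m$, let $T$ be a lattice, and let $\delta>0$. Suppose that $f:L\times T\to[0,1]$ is supermodular in its first variable and has $\delta$-increasing differences. Then there is a finite nonempty $F\subset L$ such that
\[\max_{y\in F}f(y,t)\ge\sup_{y\in L}f(y,t)-3\delta\qquad(t\in T).\]
\end{lm}
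\begin{proof}
Otherwise, we can choose inductively a sequence $(y_b,t_b)$ with
\begin{equation}\label{eq:bad}
f(y_b,t_b)>f(y_a,t_b)+3\delta\qquad(a<b).
\end{equation}
After passing to a subsequence, each coordinate of $(y_b)$ is monotone. Put $\eta=\delta/4$, and partition $[0,1]$ into finitely many intervals of length at most $\eta$.

Fix an integer $n$. Let $t^-$ and $t^+$ be the meet and the join of $t_1,\dots,t_n$, and put $\varphi^\pm=f(\cdot,t^\pm)$. Color each pair $a<b\le n$ by the intervals containing the six numbers $\varphi^\pm(y_a)$, $\varphi^\pm(y_a\wedge y_b)$ and $\varphi^\pm(y_a\vee y_b)$. The number of colors does not depend on $n$. For large $n$, Ramsey's theorem gives $a<b<c$ whose three pairs have the same color.

Put $p=y_a\wedge y_b$ and $q=y_a\vee y_b$, and let $\varphi$ be either of $\varphi^\pm$. Then $|\varphi(y_a)-\varphi(y_b)|\le\eta$. As the coordinates are monotone, $p$ and $y_b\wedge y_c$ have join $y_b$ and meet $y_a\wedge y_c$. Hence
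\[\varphi(p)\le\varphi(y_b)+\varphi(y_a\wedge y_c)-\varphi(y_b\wedge y_c)\le\varphi(y_b)+\eta\le\varphi(y_a)+2\eta.\]
Dually, $\varphi(q)\le\varphi(y_b)+\eta$. It follows that
\[\varphi(p)\ge\varphi(y_a)+\varphi(y_b)-\varphi(q)\ge\varphi(y_b)-2\eta.\]
Now (\ref{eq:diff}) gives
\begin{align*}
f(y_b,t_b)-f(p,t_b)&\le\varphi^+(y_b)-\varphi^+(p)+\delta\le2\eta+\delta,\\
f(p,t_b)-f(y_a,t_b)&\le\varphi^-(p)-\varphi^-(y_a)+\delta\le2\eta+\delta.
\end{align*}
The sum of these inequalities contradicts (\ref{eq:bad}).
\end{proof}

\section{Supermodular game}\label{sec:game}
\begin{df}
A \emph{game} $G=(N,\{S_i\},S,\{f_i\})$ consists of a nonempty set $N$, lattices $S_i$, a nonempty sublattice $S\subset\prod_{i\in N}S_i$, and functions $f_i:S_i\times S_{-i}\to\R$. Here $S_{-i}$ is the image of $S$ in $\prod_{j\ne i}S_j$. The game is in \emph{product form} if $S=\prod_iS_i$.
\end{df}
For $x\in S$, the section $S_i(x_{-i})=\{y\in S_i:(y,x_{-i})\in S\}$ is a sublattice of $S_i$. The regret of player $i$ is
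\[r_i(x)=\sup_{y\in S_i(x_{-i})}f_i(y,x_{-i})-f_i(x).\]
Restricting the supremum to $y\ge x_i$ defines the \emph{upward regret} $u_i(x)$, and restricting it to $y\le x_i$ defines the \emph{downward regret} $d_i(x)$. Both lie between $0$ and $r_i(x)$. The set of Nash equilibria is $E=\{x\in S:r_i(x)=0\text{ for all }i\}$.

\begin{df}\label{df:super}
Let $\delta=(\delta_i)_{i\in N}$ be a family of nonnegative numbers; a single number stands for a constant family. The game is \emph{$\delta$-supermodular} if
\begin{equation}\label{eq:super}
f_i(y,t)+f_i(z,t')\le f_i(y\wedge z,t)+f_i(y\vee z,t')+\delta_i
\end{equation}
for all $i\in N$, all $y,z\in S_i$ and all $t\le t'$ in $S_{-i}$. It is \emph{supermodular} if this holds with $\delta=0$.
\end{df}

Taking $z\le y$ in (\ref{eq:super}) shows that $f_i$ has $\delta_i$-increasing differences. Conversely, suppose that $f_i$ has $\delta_i$-increasing differences and that each $f_i(\cdot,t)$ is supermodular. Then (\ref{eq:super}) holds, because
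\begin{align*}
f_i(y,t)-f_i(y\wedge z,t)&\le f_i(y\vee z,t)-f_i(z,t)\\
&\le f_i(y\vee z,t')-f_i(z,t')+\delta_i.
\end{align*}
So $\delta=0$ gives the usual notion. Condition (\ref{eq:super}) is preserved when all orders are reversed, and when $S$ is replaced by a nonempty sublattice.

\begin{rk}\label{rk:convention}
In \cite{Yu24a}, payoffs are defined on $S$ only, and increasing differences are required only on rectangles inside $S$. In product form this agrees with our definition. In general it is too weak for Fact \ref{ft:Yu}. Take $S_1=\{0,1\}^2$, $S_2=\{0,1\}$ and $S=\{((p,q),q):p,q\in\{0,1\}\}$, with $f_1=|p-q|$ and $f_2=0$. All sections are chains, and $S$ contains no nondegenerate rectangle. Yet $E$ consists of two incomparable profiles.
\end{rk}

The following is a quantitative form of the argument behind Topkis's monotonicity theorem \cite[Theorem 2.8.1]{Top98}.

\begin{lm}\label{lm:join}
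Let $G$ be $\delta$-supermodular, let $x\in S$, and let $y\in S_i(x_{-i})$.
\begin{enumerate}
\item If $a\in S$ and $a\le x$, then $y\vee a_i\in S_i(x_{-i})$ and
\[f_i(y\vee a_i,x_{-i})\ge f_i(y,x_{-i})-d_i(a)-\delta_i.\]
\item If $b\in S$ and $b\ge x$, then $y\wedge b_i\in S_i(x_{-i})$ and
\[f_i(y\wedge b_i,x_{-i})\ge f_i(y,x_{-i})-u_i(b)-\delta_i.\]
\end{enumerate}
\end{lm}
\begin{proof}
The join and the meet of $a$ and $(y,x_{-i})$ are $(y\vee a_i,x_{-i})$ and $(y\wedge a_i,a_{-i})$. Both lie in $S$. By (\ref{eq:super}),
\[f_i(y,x_{-i})-f_i(y\vee a_i,x_{-i})\le f_i(y\wedge a_i,a_{-i})-f_i(a)+\delta_i\le d_i(a)+\delta_i.\]
The second part is dual.
\end{proof}

\section{Main results}\label{sec:main}
\begin{thm}\label{thm:main}
Let $G$ be $\delta$-supermodular, with all $\delta_i>0$, with payoffs in $[0,1]$, and with $S$ finitely determined. For any finite subsets $A\le B$ of $S$, there is $x\in S[A,B]$ such that
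\[r_i(x)\le2\sqrt{\delta_i}+(4+|A|+|B|)\delta_i+R_i(A,B)\qquad(i\in N).\]
\end{thm}

The proof uses a transfinite variant of Topkis's round-robin procedure \cite{Top79}, in which a player moves only for a gain above a threshold.

\begin{lm}\label{lm:ascent}
Let $G$ be $\delta$-supermodular with $S$ finitely determined, and let $a\in S$. For each $i$, let $\gamma_i>\delta_i$, $\eta_i>0$ and $M_i$ be real numbers, with $f_i(y,t)-f_i(a_i,t)\le M_i$ for all $(y,t)\in S_i\times S_{-i}$. Then there is $x\ge a$ in $S$ such that, for all $i$,
\[u_i(x)\le\gamma_i,\qquad r_i(x)\le d_i(a)+\gamma_i+\delta_i+\frac{M_i(\delta_i+\eta_i)}{\gamma_i-\delta_i}.\]
\end{lm}
\begin{proof}
We construct a strictly increasing transfinite sequence in $S$, starting from $x^0=a$. If $u_i(x^\alpha)\le\gamma_i$ for all $i$, we stop. Otherwise, choose $i$ with $u_i(x^\alpha)>\gamma_i$. This number is finite, since $f_i(\cdot,x^\alpha_{-i})$ is bounded above. Choose $y\ge x_i^\alpha$ in $S_i(x^\alpha_{-i})$ with
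\begin{equation}\label{eq:move}
f_i(y,x^\alpha_{-i})-f_i(x^\alpha)>\max\{\gamma_i,\ u_i(x^\alpha)-\eta_i\}.
\end{equation}
Put $x^{\alpha+1}=(y,x^\alpha_{-i})$, and say that $i$ \emph{moves} at $\alpha$. At a limit ordinal, give each coordinate its eventual value. We check inductively that this defines an element of $S$.

Let $\alpha_1<\dots<\alpha_K$ be the first $K$ moves of player $i$ in the part already constructed. Put $t^k=x^{\alpha_k}_{-i}$, and let $a_i=y^0<y^1<\dots<y^K$ be the successive strategies of $i$. Since $t^k\le t^K$, inequalities (\ref{eq:diff}) and (\ref{eq:move}) give
\[f_i(y^k,t^K)-f_i(y^{k-1},t^K)>\gamma_i-\delta_i\qquad(1\le k\le K).\]
Summing over $k$, we obtain
\begin{equation}\label{eq:count}
K(\gamma_i-\delta_i)\le M_i.
\end{equation}
So every player moves finitely often, and the eventual values exist. On each finite set of players, the limit profile agrees with an earlier term. It therefore lies in $S$.

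A strictly increasing sequence cannot run through all ordinals. So the construction stops at some $x\ge a$, and $u_i(x)\le\gamma_i$ for all $i$.

Fix $i$, and now let $K\ge0$ be the total number of its moves. Put $z^0=a$ and $z^k=(y^k,t^k)$. Let $1\le k\le K$ and $y\in S_i(t^k)$. Since $z^{k-1}\le x^{\alpha_k}$, Lemma \ref{lm:join} and (\ref{eq:move}) give
\begin{align*}
f_i(y,t^k)-d_i(z^{k-1})-\delta_i&\le f_i(y\vee y^{k-1},t^k)\\
&\le f_i(x^{\alpha_k})+u_i(x^{\alpha_k})\le f_i(z^k)+\eta_i.
\end{align*}
Thus $d_i(z^k)\le d_i(z^{k-1})+\delta_i+\eta_i$, and $d_i(z^K)\le d_i(a)+K(\delta_i+\eta_i)$. Finally, $z^K\le x$ and $z_i^K=x_i$. For $y\in S_i(x_{-i})$, Lemma \ref{lm:join} gives
\[f_i(y,x_{-i})-d_i(z^K)-\delta_i\le f_i(y\vee x_i,x_{-i})\le f_i(x)+\gamma_i.\]
Together with (\ref{eq:count}), this is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $A=B=\emptyset$. Choose $\eta_i>0$ with $\eta_i(1+1/\sqrt{\delta_i})\le\delta_i$. Apply Lemma \ref{lm:ascent} with all orders reversed, from any profile, with $M_i=1$ and $\gamma_i=\delta_i+\eta_i$. This gives $a\in S$ with $d_i(a)\le\delta_i+\eta_i$ for all $i$. Apply the lemma again, in the original order, from $a$, with $\gamma_i=\delta_i+\sqrt{\delta_i}$. The resulting profile satisfies
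\[r_i(x)\le2\sqrt{\delta_i}+3\delta_i+\eta_i+\eta_i/\sqrt{\delta_i}\le2\sqrt{\delta_i}+4\delta_i.\]

In general, $S'=S[A,B]$ is a nonempty, finitely determined sublattice. The first case gives $x\in S'$ whose regrets in the game restricted to $S'$ are at most $2\sqrt{\delta_i}+4\delta_i$. Let $y\in S_i(x_{-i})$. Join $y$ successively with $a_i$ for all $a\in A$, and then meet the result successively with $b_i$ for all $b\in B$. Call the outcome $y'$. By Lemma \ref{lm:join}, one has $y'\in S_i(x_{-i})$ and
\[f_i(y,x_{-i})\le f_i(y',x_{-i})+R_i(A,B)+(|A|+|B|)\delta_i.\]
Since $A\le B$, the profile $(y',x_{-i})$ lies in $S'$. Hence $f_i(y',x_{-i})\le f_i(x)+2\sqrt{\delta_i}+4\delta_i$.
\end{proof}

\begin{cor}\label{cor:eps}
Let $G$ be supermodular, with each $f_i$ bounded and $S$ finitely determined. For any numbers $\eps_i>0$ and any finite subsets $A\le B$ of $S$, there is $x\in S[A,B]$ with $r_i(x)\le\eps_i+R_i(A,B)$ for all $i$. In particular, $G$ has an $\eps$-equilibrium for every $\eps>0$.
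\end{cor}
\begin{proof}
Map each payoff into $[0,1]$ by a positive affine transformation. The new game is $\delta$-supermodular for every positive family $\delta$. Apply Theorem \ref{thm:main} with each $\delta_i$ small enough, and scale back.
\end{proof}

\begin{eg}
One cannot take $\eps=0$, even if best responses exist. Let $S_1=S_2=\mathbb Q\cap[0,1]$ and $S=S_1\times S_2$, with $f_1=-(3x_1-x_2^2-1)^2$ and $f_2=-(x_2-x_1)^2$. An equilibrium would give a rational root of $t^2-3t+1$.

The hypothesis on $S$ cannot be omitted either. Let $S$ consist of the finitely supported sequences in $\{0,1\}^{\mathbb N}$, and let $f_i(x)=x_i$. At every profile, some player has regret $1$.
\end{eg}

For lattices with extreme elements, such as complete lattices, we obtain a necessary and sufficient condition.

\begin{cor}
Let $G$ be supermodular and in product form. Suppose that $S$ has a least element $\bot$ and a greatest element $\top$. Then $G$ has an $\eps$-equilibrium for every $\eps>0$ if and only if each $f_i(\cdot,\top_{-i})$ is bounded above.
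\end{cor}
\begin{proof}
If $r_i(x)$ is finite, then $f_i(\cdot,x_{-i})$ is bounded above. So is $f_i(\cdot,\top_{-i})$, since by (\ref{eq:diff}) the difference $f_i(\cdot,\top_{-i})-f_i(\cdot,x_{-i})$ attains its maximum at $\top_i$.

Conversely, by (\ref{eq:diff}), Lemma \ref{lm:ascent} applies with $a=\bot$, $\delta=0$ and $M_i=\sup_yf_i(y,\top_{-i})-f_i(\bot_i,\top_{-i})$. As $d_i(\bot)=0$, it gives $r_i(x)\le\gamma_i+M_i\eta_i/\gamma_i$. Take $\gamma_i=\eps/2$ and $\eta_i$ small.
\end{proof}

Consider a game in product form with a topology on each $S_i$. Following Reny \cite{Ren99}, call it \emph{better-reply secure} if the following holds whenever $(x,v)$ lies in the closure of the graph of $(f_i)_i:S\to\R^N$ and $x\notin E$: there are $i\in N$, $y\in S_i$ and $c>v_i$ such that $f_i(y,\cdot)\ge c$ on a neighborhood of $x_{-i}$. Games with continuous payoffs have this property.

\begin{cor}\label{cor:exact}
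A supermodular game has a Nash equilibrium in each of the following cases.
\begin{enumerate}
\item The set $S$ is finitely determined, and each $f_i$ takes finitely many values.
\item The game is in product form, each $f_i$ is bounded, and the game is better-reply secure for some compact topologies on the $S_i$.
\end{enumerate}
\end{cor}
\begin{proof}
For (1), apply Corollary \ref{cor:eps} with $\eps_i$ smaller than every positive difference of two values of $f_i$.

For (2), we use Reny's observation that limits of approximate equilibria are equilibria. Let $x^n$ be a $(1/n)$-equilibrium. By compactness, the sequence $(x^n,(f_i(x^n))_i)$ has a cluster point $(x,v)$. If $x\notin E$, take $i,y,c$ as in the definition. For infinitely many $n$, one has $f_i(y,x^n_{-i})\ge c$ and $f_i(x^n)<(c+v_i)/2$. This contradicts $r_i(x^n)\to0$.
\end{proof}
Part (2) is an analog of Reny's theorem, with supermodularity in place of quasiconcavity. For earlier results on discontinuous games with ordinal complementarities, see \cite{PY17}, where strategies are totally ordered, and \cite{Kuk17}.

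We next show that the error term vanishes under the hypotheses of Fact \ref{ft:Yu}. The payoffs need not be bounded, and $N$ is still arbitrary.

\begin{as}\label{as}
Each $S_i$ carries a topology containing its interval topology. The set $S$ is compact in the product topology. For all $i\in N$ and $x\in S$, the function $f_i(\cdot,x_{-i})$ is upper semicontinuous on $S_i(x_{-i})$.
\end{as}

\begin{thm}\label{thm:exact}
Let $G$ be supermodular and satisfy Assumption \ref{as}. For any subsets $A\le B$ of $S$, there is $x\in S[A,B]$ with $r_i(x)\le R_i(A,B)$ for all $i$. In particular, $E$ is a nonempty complete lattice.
\end{thm}
\begin{proof}
Let $P\subset S$ be nonempty. Lemma \ref{lm:directed}, applied to the finite joins of elements of $P$, shows that $\sup P$ exists and lies in $S$. Dually, $\inf P\in S$. We claim that if $x\in S$, $P\le\{x\}$ and $y\in S_i(x_{-i})$, then
\begin{equation}\label{eq:infjoin}
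f_i(y\vee(\sup P)_i,x_{-i})\ge f_i(y,x_{-i})-\sum_{a\in P}d_i(a).
\end{equation}
Let $C$ be the set of $z\in S$ such that $z_{-i}=x_{-i}$ and $f_i(z)$ is at least the right side. It is closed in $S$, hence compact. By Lemma \ref{lm:join}, it contains the join of $(y,x_{-i})$ with any finite subset of $P$. So Lemma \ref{lm:directed} proves the claim.

We show that $E\ne\emptyset$. The set $P=\{a\in S:d_i(a)=0\text{ for all }i\}$ contains $\min S$. By (\ref{eq:infjoin}), it also contains $x=\sup P$. Fix $i$, and let $y$ maximize $f_i(\cdot,x_{-i})$ on the compact set $S_i(x_{-i})$. By Lemma \ref{lm:join} with $a=x$, the strategy $y\vee x_i$ is a maximizer too. Thus $x'=(y\vee x_i,x_{-i})$ satisfies $r_i(x')=0$. For $j\ne i$, the same lemma, applied to $x\le x'$, gives $d_j(x')=0$. Hence $x'\in P$, so $x'=x$. As $i$ was arbitrary, $x\in E$.

The sublattice $S[A,B]$ is nonempty and closed in $S$. So the game restricted to it satisfies Assumption \ref{as}, and has an equilibrium $x$. For $y\in S_i(x_{-i})$, put $y'=(y\vee(\sup A)_i)\wedge(\inf B)_i$, omitting an operation if the corresponding set is empty. Then $(y',x_{-i})\in S[A,B]$. By (\ref{eq:infjoin}) and its dual,
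\[f_i(y,x_{-i})\le f_i(y',x_{-i})+R_i(A,B)\le f_i(x)+R_i(A,B).\]

Finally, let $A\subset E$, and let $B$ be the set of its upper bounds in $E$. The profile just obtained lies in $E$, so it is $\sup_EA$. Infima are obtained dually.
\end{proof}

The last theorem gives the optimal order of the error when the payoffs are exactly supermodular in own strategies.

\begin{thm}\label{thm:log}
Let $G$ be a game with payoffs in $[0,1]$, and let $0<\delta_i\le1$. Suppose that each $f_i$ is supermodular in its first variable and has $\delta_i$-increasing differences. Assume one of the following.
\begin{enumerate}
\item The sets $N$ and $S$ are finite.
\item The game is in product form, $N$ is finite, and each $S_i$ is a sublattice of a Euclidean space.
\item The game is in product form, each $S_i$ is distributive, and the payoffs are continuous for the product of some compact topologies on the $S_i$.
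\end{enumerate}
Then there is $x\in S$ such that
\[r_i(x)\le\delta_i\bigl(\log_2(1/\delta_i)+9\bigr)\qquad(i\in N).\]
In case (1), the constant $9$ can be replaced by $6$.
\end{thm}

No continuity or closedness is assumed in case (2). In Lemma \ref{lm:ascent}, each move adds an error $\delta_i$. To avoid this accumulation, we let a player respond to a whole increasing path of profiles at once, and we look for a path that responds to itself. Brouwer's theorem was applied to exactly monotone maps, in another way, in \cite{EPRY}.

\begin{lm}\label{lm:response}
Assume case (1) of Theorem \ref{thm:log}. Fix $i\in N$ and $\sigma>0$. There is a continuous map $\Phi_i:\mathcal X(S)\to\mathcal X(S)$ that changes only the coordinate $i$, such that for every $\xi$ one has
\[r_i(\Phi_i(\xi)(\theta))\le\delta_i\bigl(\log_2(1/\delta_i)+6\bigr)\]
for all $\theta$ outside a set of measure at most $\sigma$.
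\end{lm}
\begin{proof}
Write $f=f_i$ and $\delta=\delta_i$. Replacing $S_i$ by the projection of $S$, we may assume that it is finite, with extreme elements $\bot_i$ and $\top_i$. Put $n=1+\lfloor2/\delta\rfloor$ and $k=\lceil\log_2(n+1)\rceil$. Since $n+1\le4/\delta$, one has $k<\log_2(1/\delta)+3$. So we can choose $\eta>0$ with
\begin{equation}\label{eq:eta}
(k+3)\delta+k|S_i|\eta\le\delta\bigl(\log_2(1/\delta)+6\bigr).
\end{equation}

\emph{Step 1: levels.} For $x\in S$, put
\[g(x)=f(\top_i,x_{-i})-f(\bot_i,x_{-i}),\qquad h(x)=\max_{z\in S,\ z\le x}g(z).\]
The function $h:S\to[-1,1]$ is increasing, and $g\le h\le g+\delta$ by (\ref{eq:diff}). Define the \emph{level} of $x$ by
\[\ell(x)=1+\lfloor(h(x)+1)/\delta\rfloor\in\{1,\dots,n\}.\]
Suppose that $x\le x'$ have the same level, and put $D=f(\cdot,x'_{-i})-f(\cdot,x_{-i})$. Then $D(\top_i)-D(\bot_i)=g(x')-g(x)\le2\delta$. By (\ref{eq:diff}), one has $D(\bot_i)-\delta\le D\le D(\top_i)+\delta$. Therefore
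\begin{equation}\label{eq:osc}
D(y)-D(z)\le4\delta\qquad(y,z\in S_i).
\end{equation}

\emph{Step 2: the map.} Let $\xi\in\mathcal X(S)$, and extend it by $\xi(\theta)=\max S$ for $\theta\ge1$. Put $\rho=\sigma/n$. For $1\le j\le n$, let $\theta_j$ be the measure of $\{\theta\in(0,1):\ell(\xi(\theta))<j\}$, and put
\[\varphi_j(y)=\frac1\rho\int_{\theta_j}^{\theta_j+\rho}f(y,\xi(\theta)_{-i})\,d\theta\qquad(y\in S_i).\]
Each $\varphi_j$ is supermodular and depends continuously on $\xi$.

Given $x\in S$, define the \emph{$\varphi$-loss} of $y\in S_i(x_{-i})$ as $\max_{S_i(x_{-i})}\varphi-\varphi(y)$. If $\varphi$ is supermodular, then the loss of $y\vee z$ is at most the sum of the losses of $y$ and $z$. For $\theta\in(0,1)$, let $c_j(x,\theta)$ be the join of all $y\in S_i(x_{-i})$ whose $\varphi_j$-loss is at most $\eta\theta$. It lies in $S_i(x_{-i})$, and its $\varphi_j$-loss is at most $|S_i|\eta$.

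The function $c_j$ is increasing in $(x,\theta)$. Indeed, let $x\le x'$ and $\theta\le\theta'$. Let $y\in S_i(x_{-i})$ have loss at most $\eta\theta$, and let $z$ maximize $\varphi_j$ on $S_i(x'_{-i})$. Then $y\wedge z\in S_i(x_{-i})$ and $y\vee z\in S_i(x'_{-i})$. Moreover,
\[\varphi_j(y\vee z)\ge\varphi_j(z)+\varphi_j(y)-\varphi_j(y\wedge z)\ge\varphi_j(z)-\eta\theta'.\]
Hence $y\le y\vee z\le c_j(x',\theta')$.

With the polynomials of Lemma \ref{lm:search}, put
\[w(x,\theta)=p_{\ell(x)}\bigl(c_1(x,\theta),\dots,c_n(x,\theta)\bigr)\in S_i(x_{-i}).\]
This is increasing in $(x,\theta)$. Thus the formula
\[\Phi_i(\xi)(\theta)=\bigl(w(\xi(\theta),\theta),\ \xi(\theta)_{-i}\bigr)\]
defines an element of $\mathcal X(S)$.

\emph{Step 3: continuity.} Let $\xi^\nu\to\xi$, and let $w^\nu$ be the function attached to $\xi^\nu$. For all but finitely many $\theta$, the number $\eta\theta$ differs from every $\varphi_j(y)-\varphi_j(z)$. For such a $\theta$, the sets whose joins define the $c_j(x,\theta)$ are unchanged by small perturbations of the $\varphi_j$. So $w^\nu(\cdot,\theta)=w(\cdot,\theta)$ for large $\nu$. By dominated convergence, the measure of $\{\theta:w^\nu(\cdot,\theta)\ne w(\cdot,\theta)\}$ tends to $0$. Hence $\Phi_i(\xi^\nu)\to\Phi_i(\xi)$.

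\emph{Step 4: the regret.} The intervals $[\theta_m,\theta_m+\rho]$ have total length $\sigma$. Let $\theta\in(0,1)$ lie outside all of them. Put $x=\xi(\theta)$, $j=\ell(x)$, $\psi=f(\cdot,x_{-i})$ and $c_m=c_m(x,\theta)$. As $\ell\circ\xi$ is increasing, one has $\theta_m+\rho<\theta$ for $m\le j$, and $\theta<\theta_m$ for $m>j$.

On $(\theta_j,\theta_j+\rho)$, the values of $\xi$ lie below $x$ and have level $j$. Averaging (\ref{eq:osc}) shows that the $\psi$-loss of $c_j$ is at most $4\delta+|S_i|\eta$.

Let $m<j$ and $y\in S_i(x_{-i})$. The function $\varphi_m$ is an average over profiles below $x$. By (\ref{eq:diff}) and supermodularity,
\begin{align*}
\psi(y\vee c_m)-\psi(y)&\ge\varphi_m(y\vee c_m)-\varphi_m(y)-\delta\\
&\ge\varphi_m(c_m)-\varphi_m(y\wedge c_m)-\delta\ge-|S_i|\eta-\delta.
\end{align*}
For $m>j$, the function $\varphi_m$ is an average over profiles above $x$. In the same way, $\psi(y\wedge c_m)-\psi(y)\ge-|S_i|\eta-\delta$.

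The strategy $w(x,\theta)$ is obtained from $c_j$ by at most $k-1$ such operations. So its $\psi$-loss is at most the left side of (\ref{eq:eta}). This loss equals $r_i(\Phi_i(\xi)(\theta))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
In case (1), take the maps $\Phi_i$ of Lemma \ref{lm:response} with $\sigma<1/|N|$, and compose them in any order. By Lemma \ref{lm:brouwer}, the composite has a fixed point $\xi$. Only $\Phi_i$ can change the coordinate $i$, so inductively $\Phi_i(\xi)=\xi$ for every $i$. The exceptional sets have total measure less than $1$. Hence some $x=\xi(\theta)$ satisfies the bound, with the constant $6$, for all players at once.

In cases (2) and (3), each $S_i$ has a finite nonempty subset $F_i$ such that
\begin{equation}\label{eq:net}
\max_{y\in F_i}f_i(y,t)\ge\sup_{y\in S_i}f_i(y,t)-3\delta_i\qquad(t\in S_{-i}).
\end{equation}
In case (2), this is Lemma \ref{lm:finite}. In case (3), the space $S_{-i}$ is compact. So each $y\in S_i$ has a neighborhood on which $|f_i(\cdot,t)-f_i(y,t)|<\delta_i$ for all $t$, and finitely many of these cover $S_i$. A finitely generated distributive lattice is finite, so we may assume that $F_i$ is a sublattice.

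Let $C_i$ be the set of $x\in S$ satisfying the asserted bound for player $i$. Let $I\subset N$ be finite and nonempty. Fix the strategies of the players outside $I$, and apply case (1) to the game on $\prod_{i\in I}F_i$. By (\ref{eq:net}), we get $\bigcap_{i\in I}C_i\ne\emptyset$. This settles case (2). In case (3), each $r_i$ is a supremum of continuous functions, so $C_i$ is closed. By compactness, $\bigcap_{i\in N}C_i\ne\emptyset$.
\end{proof}

\begin{eg}\label{eg:lower}
Let $0<\delta\le1$, and let $k\ge1$ be the largest integer with $k2^{k-1}\delta\le1$. Then $k\sim\log_2(1/\delta)$ as $\delta\to0$. We construct a finite two-player game in product form that satisfies the hypotheses of Theorem \ref{thm:log} and has no $\eps$-equilibrium with $\eps<k\delta/2$.

Let $S_2$ be the chain $\{0,\dots,2^k-1\}$. Let $\mathcal D$ be the set of its $2^k-1$ dyadic intervals with at least two elements. Write $I^-$ and $I^+$ for the lower and upper halves of $I\in\mathcal D$. Let $S_1$ be the lattice of subsets of $\mathcal D$. For $j\in S_2$, put
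\[T_j=\{I\in\mathcal D:j\in I^-\text{ or }j>\max I\}.\]
If $j<j'$, then $T_j\setminus T_{j'}$ consists of the single interval $I$ with $j\in I^-$ and $j'\in I^+$.

Given $y\in S_1$, start from the interval $S_2$. Pass from $I$ to $I^+$ if $I\in y$, and to $I^-$ otherwise. After $k$ steps one reaches a point $\lambda(y)\in S_2$. The map $\lambda$ is increasing: if $y\subset y'$ and the two paths separate, then $y'$ takes the upper half. Define
\[f_1(y,j)=1-\frac\delta2\,|y\mathbin\triangle T_j|,\qquad f_2(j,y)=1-\frac{k\delta}2\,|j-\lambda(y)|.\]
Both take values in $[0,1]$. The function $f_1(\cdot,j)$ is modular, and the marginal value of $I$ is $\delta/2$ if $I\in T_j$ and $-\delta/2$ otherwise. From $j$ to $j'>j$, only one marginal value falls, so $f_1$ has $\delta$-increasing differences. The function $f_2(\cdot,y)$ is supermodular because $S_2$ is a chain. Also, $f_2$ has increasing differences, because $\lambda$ is increasing and the absolute value is convex.

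Consider a profile $(y,j)$. If $j\ne\lambda(y)$, then player $2$ has regret at least $k\delta/2$. If $j=\lambda(y)$, then each of the $k$ intervals of $\mathcal D$ containing $j$ belongs to exactly one of $y$ and $T_j$. So player $1$ gains at least $k\delta/2$ by deviating to $T_j$.
\end{eg}

\begin{rk}
For each class of games in Theorem \ref{thm:log}, the best regret that can be guaranteed therefore has order exactly $\delta\log(1/\delta)$. For the larger class in Theorem \ref{thm:main}, our results place it between the orders $\delta\log(1/\delta)$ and $\sqrt\delta$.
\end{rk}

\end{document}
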